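# Convergence of MCMC Flows with One-Dimensional Fibers on Euclidean Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An MCMC dynamics combines a Hamiltonian flow, which conserves the KL divergence to the target, with a gradient flow, which decreases it within fibers. This description does not say when the dynamics reaches the target. We settle the question for two standard dynamics whose fibers have the smallest possible dimension, one: stochastic velocity rescaling and the Nosé–Hoover–Langevin thermostat. For every positive analytic density on $\mathbb R^d$, $d\ge2$, they converge if and only if the Hamiltonian flow has no sign-changing polynomial first integral that is homogeneous in the momentum. In particular they converge whenever the target covariance has distinct eigenvalues, a result previously known for Gaussian targets. The natural guess that only continuous symmetries obstruct convergence is false. We construct strongly log-concave targets, with symmetry group $\{\pm I\}$, on which every trajectory stays in a submanifold of dimension $O(\log^2 d)$.

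## 1. Introduction

The recipe of Ma et al. (2015) lists the diffusions that keep a target distribution stationary. Liu, Zhuo & Zhu (2019) explain their behavior by writing them as *fiber-gradient Hamiltonian* (fGH) flows on the Wasserstein space. The noise directions divide the state space into fibers. One part of the flow moves the conditional distribution on each fiber towards the conditional target, and the other part conserves the KL divergence.

This decides convergence in two extreme cases. If the whole space is one fiber, the KL divergence is dissipated everywhere except at the target. If the fibers are points, it never decreases. In between, equilibrium on the fibers must be spread over the whole space by the Hamiltonian flow, and the framework does not tell whether this happens. The sharpest form of the question is: **when are one-dimensional fibers enough?**

Two existing samplers have such fibers. *Stochastic velocity rescaling* (SVR; Bussi et al., 2007), a standard thermostat in molecular simulation, randomizes only the length of the momentum. The *Nosé–Hoover–Langevin* dynamics (NHL; Samoletov et al., 2007; Leimkuhler et al., 2009) randomizes only a scalar friction. Each is driven by a single Brownian motion, whatever the dimension. We prove three results for analytic targets on $\mathbb R^d$.

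**(a) A necessary and sufficient condition** (Theorem 5). The only obstruction to convergence is a sign-changing polynomial conservation law that is homogeneous in the momentum. No convexity or growth condition is assumed. The obstruction is polynomial even when the potential is not.

**(b) A statistical test** (Theorem 6). Convergence holds if the target covariance has distinct eigenvalues. Hence one scalar noise suffices for *every* analytic target with finite second moments, for almost every diagonal mass matrix (Corollary 8).

**(c) Obstructions without symmetry** (Theorem 7). A continuous symmetry prevents convergence by Noether's theorem. The converse fails in dimension 32, and in high dimensions the sampler can be confined to a set of polylogarithmic dimension.

The main step is a rigidity statement. The force field generates a foliation of $\mathbb R^d$. Integrability of the density forces its leaves to lie on concentric spheres, and this lets us replace the potential by its Taylor polynomials. The problem then becomes algebraic.

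**Related work.** Bussi et al. (2007) prove that SVR keeps the target stationary. They assume ergodicity and test it numerically. Leimkuhler et al. (2009) prove ergodicity of NHL for non-resonant quadratic potentials. We follow them in using Lie brackets to separate the kinetic and potential parts of the flow. To our knowledge, no criterion for general potentials on $\mathbb R^d$ was available. Hairer (2005), Bou-Rabee & Owhadi (2007) and Cuneo et al. (2018) give sufficient conditions for other systems with degenerate noise. McLachlan & Murua (2019) study the Lie algebra generated by kinetic and potential energy.

Our geometric argument adapts ideas from control theory and singular Riemannian foliations. These are geodesic invariance (Lewis, 1998), Molino's homothety lemma (1988), constancy of mean curvature along leaves (Alexandrino & Radeschi, 2015), and algebraicity of foliations of spheres (Lytchak & Radeschi, 2018). Our foliation is given only on a dense open set and has no center a priori, so we prove the versions we need. The algebraic step is a form of Rosenlicht's theorem on rational invariants (cf. Arzhantsev et al., 2013). The examples build on the Clifford foliations of Radeschi (2014).

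## 2. Preliminaries

Throughout, $d\ge2$ and the target is $p(\theta)\propto e^{-U(\theta)}$, where

$$U:\mathbb R^d\to\mathbb R\ \text{ is real-analytic},\qquad \int e^{-U}\,d\theta<\infty .$$

We call a set *thin* if it is closed and lies in a countable union of submanifolds of codimension at least two. In a connected manifold, the complement of a thin set is connected and has full measure.

### 2.1 MCMC Dynamics as fGH Flows

A dynamics with diffusion matrix $D$ and skew-symmetric curl matrix $Q$ has generator $\mathcal Lf=p^{-1}\partial_j\big(p(D^{ij}+Q^{ij})\partial_if\big)$, where $p$ now denotes the augmented target on the state space $\mathcal M$. Its law $q_t$ moves with the fGH velocity $(D+Q)\nabla\log(p/q_t)$. For one-dimensional fibers, $D=Y_1Y_1^\top$ for a single vector field $Y_1$, and

$$\mathcal L=Y_0+Y_1^2+(\operatorname{div}_pY_1)Y_1,\qquad Y_0^i=p^{-1}\partial_j(pQ^{ij}),\tag{1}$$

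where $\operatorname{div}_pY=p^{-1}\operatorname{div}(pY)$. We say that the dynamics **converges** if $\|q_t-p\|_{\rm TV}\to0$ for every initial law $q_0$ with a density.

### 2.2 Dynamics with One-Dimensional Fibers

Let $r\in\mathbb R^d$ be the momentum. Define the vector fields

$$A=r\cdot\nabla_\theta,\qquad B_f=\nabla f(\theta)\cdot\nabla_r,\qquad E=r\cdot\nabla_r .$$

They generate free flight, a kick and a rescaling, respectively. The Hamiltonian vector field is $A-B_U$. Below, $w_t$ is a scalar Brownian motion and $\gamma,\mu>0$.

**SVR.** In the form given by Bussi & Parrinello (2008), $\mathcal M=\{(\theta,r):r\ne0\}$, $p\propto e^{-U-|r|^2/2}$, and

$$d\theta=r\,dt,\qquad dr=-\nabla U\,dt+\gamma\Big(\frac{d-1}{|r|^2}-1\Big)r\,dt+\sqrt{2\gamma}\,\frac r{|r|}\,dw_t .$$

Here $Q$ is the canonical Poisson structure, $Y_0=A-B_U$ and $Y_1=\sqrt\gamma\,E/|r|$. The fibers are the rays in momentum space.

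**NHL.** Here $\mathcal M=\mathbb R^{2d+1}$, $p\propto e^{-U-|r|^2/2-\mu\xi^2/2}$, and

$$d\theta=r\,dt,\quad dr=-(\nabla U+\xi r)\,dt,\quad d\xi=\Big(\frac{|r|^2-d}{\mu}-\gamma\xi\Big)dt+\sqrt{2\gamma/\mu}\,dw_t .$$

The curl matrix has the additional block $Q^{r\xi}=r/\mu$. Thus $Y_0=A-B_U-\xi E+\mu^{-1}(|r|^2-d)\partial_\xi$ and $Y_1=\sqrt{\gamma/\mu}\,\partial_\xi$. The fibers are the $\xi$-lines. The Jacobi identity for $Q$ plays no role below.

## 3. Convergence of Flows with One-Dimensional Fibers

We first prepare the probabilistic, geometric and algebraic tools. We then state the criterion and apply it to three classes of targets.

### 3.1 Technical Development

**On the MCMC side.** Since $U$ satisfies no growth condition, we first check that the flows exist.

**Lemma 1 (Stationarity).** *Started from $p$, both dynamics exist for all time and have law $p$.*

Let $\mathfrak g$ be the Lie algebra generated by $A$, $B_U$ and $E$. For a Lie algebra $\mathfrak h$ of vector fields, write $\mathfrak h(x)=\{Z(x):Z\in\mathfrak h\}$.

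**Lemma 2 (From fiberwise to global convergence).** *Suppose $\mathfrak g(x)=\mathbb R^{2d}$ outside a thin set. Then both dynamics converge. Moreover, $\mathrm{KL}_p(q_t)\to0$ if $\mathrm{KL}_p(q_0)<\infty$, and $\|q_t-p\|_{\rm TV}\to0$ from every deterministic starting point outside a thin set.*

The proofs are in Appendices A.1 and A.2. They use standard tools. The difficulty lies in deciding when the hypothesis of Lemma 2 holds.

**On the geometry side.** Write $\Gamma(f,g)=\nabla f\cdot\nabla g$. Direct computation gives

$$B_{fg}=fB_g+gB_f,\qquad B_{\Gamma(f,g)}=-[B_f,[B_g,A]].\tag{2}$$

This leads us to the *gradient algebra* $\mathcal A$, the smallest unital algebra that contains $U$ and is closed under $\Gamma$. Put

$$\mathcal H(\theta)=\{\nabla f(\theta):f\in\mathcal A\},\qquad k=\max_\theta\dim\mathcal H(\theta),\qquad \Omega=\{\theta:\dim\mathcal H(\theta)=k\}.$$

The set $\Omega$ is open, and its complement lies in the zero set of a nonzero analytic function. On $\Omega$, the space $\mathcal H$ is locally spanned by $k$ gradients, so $\mathcal H^\perp$ is tangent to a foliation. We call an analytic function on $\mathbb R^d$ *basic* if it is constant on every leaf, or equivalently if its gradient lies in $\mathcal H$ on $\Omega$.

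**Lemma 3 (Rigidity).** *The basic functions form an algebra that is closed under $\Gamma$ and under the Laplacian $\Delta$. There is a point $o$ such that $|\theta-o|^2$ is basic. The homogeneous Taylor components at $o$ of every basic function are basic.*

The proof is in Appendix A.3.

**On the algebra side.** For polynomial kicks there is a dichotomy.

**Lemma 4 (Spanning or conservation).** *Let $(U_j)$ be a countable family of polynomials on $\mathbb R^d$, and let $\mathfrak g'$ be generated by $A$, $E$ and all $B_{U_j}$. Either $\mathfrak g'(x)=\mathbb R^{2d}$ outside a thin set, or there is a polynomial $G(\theta,r)$, homogeneous in $r$ and taking both signs, with $AG=0$ and $B_{U_j}G=0$ for all $j$.*

The proof is in Appendix A.4.

### 3.2 The Convergence Criterion

A **homogeneous integral** of $U$ is a polynomial $G(\theta,r)$ that is homogeneous in $r$ and satisfies $(A-B_U)G=0$. Comparing degrees in $r$ shows that this is equivalent to $AG=B_UG=0$.

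**Theorem 5 (Convergence criterion).** *For all $\gamma,\mu>0$, the following are equivalent.*

**(a)** *SVR converges.*

**(b)** *NHL converges.*

**(c)** *No homogeneous integral of $U$ takes both signs.*

*If they hold, so do all conclusions of Lemma 2. If they fail, each dynamics has an initial law with bounded $q_0/p$ and $\inf_t\mathrm{KL}_p(q_t)>0$.*

Necessity of (c) holds because rescaling the momentum cannot change the sign of a homogeneous integral. For sufficiency, Lemma 3 shows that the kicks by the Taylor components of $U$ are already available to $\mathfrak g$, so Lemma 4 applies. Details are in Appendix A.5.

The Hamiltonian flow itself may be far from ergodic and may have many invariant tori. Theorem 5 says that none of this matters unless a polynomial conservation law of a specific form exists.

### 3.3 Targets under the Criterion

**Case 1: distinct eigenvalues.** Two moments of the target can rule out all nonconstant homogeneous integrals.

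**Theorem 6 (Spectral tests).** *Both dynamics converge under either of the following conditions.*

**(a)** *The target has finite second moments, and its covariance matrix has $d$ distinct eigenvalues.*

**(b)** *At some critical point of $U$, the Hessian has $d$ distinct nonzero eigenvalues.*

The proof is in Appendix A.6.

**Case 2: continuous symmetry.** Suppose $U$ is invariant under a one-parameter group of isometries with generator $Z\neq0$. Then $r\cdot Z(\theta)$ is a homogeneous integral that takes both signs, so neither dynamics converges. In particular, the conditions of Theorem 6 are also necessary for Gaussian targets.

**Case 3: conservation without symmetry.** Integrals of higher degree in $r$ cannot be omitted from Theorem 5.

**Theorem 7 (Hidden obstructions).**

**(a)** *On $\mathbb R^{32}$ there is a strongly convex polynomial $U$, preserved by only four isometries, for which neither dynamics converges.*

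**(b)** *Let $d=16^l$ with $l\ge2$, and let $n=2\log_2d$. There is a strongly convex polynomial $U$ on $\mathbb R^d$, preserved only by the isometries $\pm I$, with the following property. For both dynamics and every starting point, $(\theta_t,r_t)$ stays in a deterministic immersed submanifold of dimension at most $(n^2+5n+8)/2<d$.*

The proof is in Appendix A.7. In (b), all samples $\theta_t$ from a given starting point lie in one fixed set of target probability zero.

**Discussions.** Analyticity cannot be weakened to smoothness. Let $d\ge3$ and let $K$ be a small closed ball away from the origin. Take a smooth $U$ that equals $|\theta|^2/2$ outside $K$ and equals a positive quadratic form with distinct eigenvalues on a smaller ball inside $K$. A homogeneous integral of $U$ is also one of that quadratic form, so it is constant (Appendix A.6). Yet the pairs $(\theta,r)$ that span a plane missing $K$ form a nonempty open invariant set whose complement has positive measure.

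Our results concern the full state of the continuous-time dynamics with exact gradients. They do not give convergence rates.

## 4. Consequences for Bayesian Inference

Using a mass matrix $\Sigma$ amounts to running the dynamics in the variables $(\Sigma^{1/2}\theta,\Sigma^{-1/2}r)$. A generic choice removes every obstruction.

**Corollary 8 (One noise suffices).** *For every analytic target with finite second moments, both dynamics converge for Lebesgue-almost every positive diagonal mass matrix.*

*Proof.* Let $C$ be the covariance, with eigenvalues in $[c_-,c_+]$, $c_->0$. Let $\sigma_1\le\dots\le\sigma_d$ be the masses. The $i$-th eigenvalue of $\Sigma^{1/2}C\Sigma^{1/2}$ lies in $[c_-\sigma_i,c_+\sigma_i]$, so the eigenvalues are distinct for widely separated masses. The discriminant of the characteristic polynomial of $\Sigma C$ is therefore a nonzero polynomial in the masses. Apply Theorem 6(a) outside its zero set. ∎

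For a fixed mass matrix, condition (c) can be decided exactly in concrete models.

**Corollary 9 (Logistic regression).** *Let $\lambda>0$ and*

$$U(\theta)=\tfrac\lambda2|\theta|^2+\sum_{i=1}^N\big(\log(1+e^{a_i\cdot\theta})-y_i\,a_i\cdot\theta\big).$$

*With unit masses, both dynamics converge if and only if the covariates $a_i$ span a space of dimension at least $d-1$.*

The proof is in Appendix A.8.

## 5. Conclusions

For analytic targets on Euclidean space, we have determined when the one-dimensional fibers of SVR and NHL suffice for global convergence. The obstructions are polynomial conservation laws. They can exist without any continuous symmetry, but they require a repeated eigenvalue of the target covariance, and generic masses remove them. Convergence rates and the effect of stochastic gradients remain open.

## Appendix

### A. Proofs

#### A.1. Proof of Lemma 1

Let $P_t$ be the semigroup of the process killed when it leaves all compact subsets of $\mathcal M$. For $\chi\in C_c^\infty(\mathcal M)$, replace $(Y_1,Q)$ in (1) by $(\chi Y_1,\chi Q)$. The new diffusion has smooth compactly supported coefficients, and it preserves $p$ by integration by parts. It agrees with the original process until it leaves the interior of $\{\chi=1\}$. Exhausting $\mathcal M$ gives $\int P_tf\,dp\le\int f\,dp$ for $f\ge0$.

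For $0\le\chi\le1$, Dynkin's formula now yields

$$\int P_t1\,dp\ \ge\ \int\chi\,dp-t\int|\mathcal L\chi|\,dp .\tag{3}$$

Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Take $\chi=\phi_n\psi_m$, where $\phi_n=\phi(|\theta|/n)$ and

$$\psi_m=\phi(|r|/m)\,\phi(|\xi|/m)\ \text{ for NHL},\qquad \psi_m=\phi(|r|/m)\,\phi(-m^{-1}\log|r|)\ \text{ for SVR}.$$

Then $\mathcal L\chi=\psi_mA\phi_n+\phi_n\mathcal L\psi_m$. The first term has $L^1(p)$ norm $O(1/n)$.

For fixed $n$, the second term tends to zero in $L^1(p)$ as $m\to\infty$. At infinity this follows from the Gaussian tails in $r$ and $\xi$. For SVR there remains the region $e^{-2m}\le|r|\le e^{-m}$, where

$$|\phi_n\mathcal L\psi_m|\le c_n\Big(\frac1{m|r|}+\frac1{m^2|r|^2}+\frac{d-2}{m|r|^2}\Big).$$

The integral over this region tends to zero for every $d\ge2$.

Letting $m\to\infty$ and then $n\to\infty$ in (3) gives $\int P_t1\,dp=1$. Together with $pP_t\le p$, this proves the lemma. ∎

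#### A.2. Proof of Lemma 2

Let $R\subset\mathcal M$ be the set of states at whose $(\theta,r)$-component $\mathfrak g$ spans. Its complement is thin, so $R$ is open, connected and of full measure.

*Brackets.* Put $Y=\partial_t+Y_0$. The $C^\infty$-module spanned by $Y$, $Y_1$ and their iterated brackets is closed under brackets. We have $[E,A]=A$ and $[E,B_U]=-B_U$.

- For SVR, the module contains $E$ and $[E,Y]=A+B_U$.
- For NHL, it contains $\partial_\xi$, then $[\partial_\xi,Y]=-E$, and then $[E,Y]=A+B_U+2\mu^{-1}|r|^2\partial_\xi$.

In both cases it contains $A+B_U$ and $[E,A+B_U]=A-B_U$, hence all of $\mathfrak g$. So it spans the tangent space of $(0,\infty)\times R$.

Hörmander's theorem (1967) states that an operator $Z_1^2+Z_0$ is hypoelliptic if $Z_0$, $Z_1$ and their brackets span everywhere. It therefore applies on $(0,\infty)\times R$ to $\mathcal L^*-\partial_t$, where $\mathcal L^*=-Y_0+Y_1^2+(\operatorname{div}_pY_1)Y_1$.

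*Bounded densities.* Let $T_t$ map $q_0/p$ to $q_t/p$. By Lemma 1, it extends to a positive operator on $L^1(p)$ that preserves constants and integrals. It therefore satisfies Jensen's inequality and contracts every $L^a(p)$.

For bounded $h$, the function $u(t)=T_th$ is a bounded distributional solution of $\partial_tu=\mathcal L^*u$. Hence it is smooth on $(0,\infty)\times R$. By weak continuity in $t$, the smooth version represents $T_th$ for every $t>0$. By the closed graph theorem, the bounded solutions embed continuously in $C^\infty((0,\infty)\times R)$. So along some $t_n\to\infty$, $u(t_n+\cdot)$ converges locally uniformly to a smooth bounded solution $v$.

For each $t$ this convergence also holds in $L^2(p)$. Thus $v(t+s)=T_sv(t)$, and $\|v(t)\|_2=\lim_{s\to\infty}\|T_sh\|_2$ is constant in $t$. The two sides of $T_s(v(t)^2)\ge v(t+s)^2$ then have equal integrals, so they are equal. Hence $v^2$ is also a solution, and

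$$0=(\partial_t-\mathcal L^*)v^2=-2(Y_1v)^2 .$$

So $Y_1v=0$, and the equation gives $Yv=0$. All brackets annihilate $v$, so $v$ is constant on the connected set $(0,\infty)\times R$. The constant is $\int h\,dp$. Since $\|T_th-\int h\,dp\|_2$ is nonincreasing, it tends to zero.

*General initial laws.* By density, $T_th\to\int h\,dp$ in $L^1(p)$ for every $h\in L^1(p)$. This is convergence.

Let $\Phi(u)=u\log u-u+1$ and $h=q_0/p$, with $\Phi(h)\in L^1(p)$. Then $0\le\Phi(T_th)\le T_t\Phi(h)$. The right side converges in $L^1(p)$, and $\Phi(T_th)\to0$ in probability. Hence $\mathrm{KL}_p(q_t)=\int\Phi(T_th)\,dp\to0$.

Finally, let $x\in R$. By hypoellipticity, the restriction of $P_s(x,\cdot)$ to $R$ has a density for almost every $s>0$. Its mass tends to $1$ as $s\to0$. Apply convergence to this restriction and let $s\to0$. ∎

#### A.3. Proof of Lemma 3

Let $\mathcal B\supset\mathcal A$ be the algebra of basic functions. Near a point of $\Omega$, choose $f_1,\dots,f_k\in\mathcal A$ with independent gradients. Every basic function is locally a function of $f_1,\dots,f_k$, so the chain rule gives $\Gamma(\mathcal B,\mathcal B)\subset\mathcal B$.

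The Gram determinant $\det\Gamma(f_i,f_j)$ belongs to $\mathcal A$. Hence the joint level set of $\mathcal A$ through a point of $\Omega$ lies in $\Omega$, and it is a closed embedded submanifold of $\mathbb R^d$. Its connected components are leaves.

For $g\in\mathcal B$, write $\Phi_t(\theta)=\theta+t\nabla g(\theta)$ and $S=\nabla^2g$.

**Step 1: if $f\in\mathcal B$, then $f\circ\Phi_t\in\mathcal B$ for all $t$.** We have

$$\nabla^{j+1}f[\nabla g^{\otimes(j+1)}]=\Gamma\big(g,\nabla^jf[\nabla g^{\otimes j}]\big)-\tfrac j2\,\nabla^jf\big[\nabla\Gamma(g,g),\nabla g^{\otimes(j-1)}\big].$$

By induction and polarization, $\nabla^jf[\nabla g_1,\dots,\nabla g_j]$ is basic for all basic $g_1,\dots,g_j$. So for $\theta,\theta'$ on one leaf, the analytic functions $t\mapsto f(\Phi_t\theta)$ and $t\mapsto f(\Phi_t\theta')$ have the same Taylor series at $0$. They are therefore equal.

**Step 2: if $\theta$ and $\Phi_t\theta$ lie in $\Omega$, then $\nabla g(\theta)\in\mathcal H(\Phi_t\theta)$.** By Step 1,

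$$(I+tS(\theta))\nabla f(\Phi_t\theta)=\nabla(f\circ\Phi_t)(\theta)\in\mathcal H(\theta)\qquad(f\in\mathcal A).\tag{4}$$

For small $t$, the invertible matrix $I+tS(\theta)$ therefore maps $\mathcal H(\Phi_t\theta)$ onto $\mathcal H(\theta)$. It maps $\nabla g(\theta)$ to $\nabla\big(g+\tfrac t2\Gamma(g,g)\big)(\theta)\in\mathcal H(\theta)$. This proves the claim for small $t$.

Consequently, for any $f_1,\dots,f_k\in\mathcal A$, the identity

$$\nabla g(\theta)\wedge\nabla f_1(\Phi_t\theta)\wedge\dots\wedge\nabla f_k(\Phi_t\theta)=0$$

holds for small $t$, and by analyticity for all $t$. Choosing the $f_i$ with independent gradients at $\Phi_t\theta$ proves the claim in general.

**Step 3: $\Delta g\in\mathcal B$.** Fix a leaf $\Lambda$ and $f_1,\dots,f_k\in\mathcal A$ with independent gradients along $\Lambda$. The function $J(t)=\det\Gamma(f_i\circ\Phi_t,f_j)$ does not depend on the point of $\Lambda$. It is analytic in $t$ and $J(0)\ne0$, so it has countably many zeros. We claim that $I+tS$ is invertible on $\Lambda$ whenever $J(t)\ne0$.

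Fix such a $t$. The vectors (4) with $f=f_i$ form a basis of $\mathcal H$ along $\Lambda$. In particular the vectors $(\nabla f_i)\circ\Phi_t$ are independent, so $\Phi_t\Lambda\subset\Omega$. By Step 2,

$$\nabla g=\sum_i a_i\,(\nabla f_i)\circ\Phi_t\quad\text{on }\Lambda .\tag{5}$$

The coefficients solve the nonsingular system $\sum_ia_i\,\Gamma(f_i,f_j)\circ\Phi_t=\partial_t(f_j\circ\Phi_t)$. By Step 1 they are constant on $\Lambda$.

Suppose $(I+tS(\theta))v=0$ at some $\theta\in\Lambda$. Since $S$ is symmetric, $v$ is orthogonal to the vectors (4), so it is tangent to $\Lambda$. Differentiating (5) along $v$ gives

$$Sv=\sum_ia_i\nabla^2f_i(\Phi_t\theta)(I+tS)v=0 .$$

Hence $v=-tSv=0$, which proves the claim.

The eigenvalues of $S$ on $\Lambda$ thus lie in the countable set $\{0\}\cup\{-1/t:J(t)=0\}$. The ordered eigenvalues are continuous and $\Lambda$ is connected, so they are constant on $\Lambda$. So is their sum $\Delta g$.

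**Step 4: the leaves are compact.** Let $\Gamma_j(f,g)=\langle\nabla^jf,\nabla^jg\rangle$, with the Hilbert–Schmidt inner product. Then

$$2\Gamma_{j+1}(f,g)=\Delta\Gamma_j(f,g)-\Gamma_j(\Delta f,g)-\Gamma_j(f,\Delta g).$$

By Step 3, every $\|\nabla^jU\|^2$ is basic. At one point of a leaf $\Lambda$, analyticity gives a constant $c$ with $\|\nabla^jU\|\le c^{j+1}j!$ for all $j\geq0$. The same bounds hold on all of $\Lambda$.

Summing the Taylor series along segments gives $U\le2c$ within distance $1/(2c)$ of $\Lambda$. If $\Lambda$ were unbounded, this neighborhood would have infinite volume, contradicting $\int e^{-U}<\infty$. So $\Lambda$ is closed and bounded.

**Step 5: the leaves have a common center.** For a leaf $\Lambda$, put $\rho_\Lambda(\theta)=\max_{y\in\Lambda}|\theta-y|^2$. We first show that $\rho_\Lambda$ is constant on every leaf $\Lambda'$.

Let $\theta\in\Lambda'$, and let $y\in\Lambda$ attain the maximum. Then $\theta-y$ is normal to $\Lambda$ at $y$, so it lies in $\mathcal H(y)$. By Step 2 it also lies in $\mathcal H(\theta)$. Thus $y=\theta+\nabla g(\theta)$ for some $g\in\mathcal A$. By Step 1 and connectedness, the corresponding map $\Phi_1$ sends $\Lambda'$ into $\Lambda$. Since $|\nabla g|$ is constant on $\Lambda'$, we get $\rho_\Lambda(\theta')\ge\rho_\Lambda(\theta)$ for all $\theta'\in\Lambda'$. Exchanging $\theta$ and $\theta'$ gives equality.

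Now fix $\Lambda$. The function $\rho_\Lambda(\theta)-|\theta|^2$ is convex, so $\rho_\Lambda$ has a minimizer $o$ and

$$\rho_\Lambda(\theta)\ge\rho_\Lambda(o)+|\theta-o|^2 .$$

Choose $\theta_n\in\Omega$ with $\theta_n\to o$. The leaf $\Lambda_n$ through $\theta_n$ lies within distance $(\rho_\Lambda(\theta_n)-\rho_\Lambda(o))^{1/2}$ of $o$, and this distance tends to zero. Hence $|\theta-o|^2=\lim_n\rho_{\Lambda_n}(\theta)$ is constant on leaves.

**Step 6: Taylor components.** Take $o$ as the origin. The operator $f\mapsto\theta\cdot\nabla f=\frac12\Gamma(|\theta|^2,f)$ preserves $\mathcal B$. So for $f\in\mathcal B$ and $\theta,\theta'$ on one leaf, all derivatives of $s\mapsto f(e^s\theta)-f(e^s\theta')$ vanish at $0$. By analyticity, $f(\lambda\theta)=f(\lambda\theta')$ for all real $\lambda$. Comparing Taylor coefficients at $\lambda=0$ shows that each homogeneous component of $f$ is basic. ∎

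#### A.4. Proof of Lemma 4

We use two standard facts. First, let $\mathfrak h$ be a Lie algebra of analytic vector fields, and let $\varphi_t$ be the complete flow of some $Z\in\mathfrak h$. Then

$$d\varphi_t\,\mathfrak h(x)=\mathfrak h(\varphi_tx).\tag{6}$$

Indeed, for $Z'\in\mathfrak h$, the analytic curve $t\mapsto(\varphi_t^*Z')(x)$ has derivatives $(\operatorname{ad}_Z^jZ')(x)\in\mathfrak h(x)$ at $0$. This gives one inclusion, and reversing time gives the other.

Second, real polynomials without a common factor have a thin common zero set.

Call $A$, $E$ and the $B_{U_j}$ the *generators*. We also need the following observation.

> $(*)$ If a polynomial $G\ne0$ divides $ZG$ for every generator $Z$, then $AG=B_{U_j}G=0$ and $G$ is homogeneous in $r$.

This holds because $A$ lowers the degree in $\theta$, each $B_{U_j}$ lowers the degree in $r$, and $E$ does not raise the total degree.

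**Case 1: $\mathfrak g'$ spans at some point.** Consider the polynomials $\det(Z_1,\dots,Z_{2d})$ with $Z_i\in\mathfrak g'$. Write them as $G_0h_\alpha$, where $G_0$ is their greatest common divisor. For a generator $Z$,

$$Z\det(Z_1,\dots,Z_{2d})=\sum_i\det(\dots,[Z,Z_i],\dots)+(\operatorname{div}Z)\det(Z_1,\dots,Z_{2d}).$$

So $G_0$ divides $(ZG_0)h_\alpha$ for all $\alpha$, and therefore divides $ZG_0$. By the product rule, each irreducible factor $G$ of $G_0$ divides $ZG$. Thus $(*)$ applies to $G$.

If one of these factors takes both signs, we are done. Otherwise each factor $G$ has $\nabla G=0$ on its zero set. That set is thin, because $G$ and its partial derivatives have no common factor. The common zero set of the $h_\alpha$ is also thin. Outside these sets, $\mathfrak g'$ spans.

**Case 2: $\mathfrak g'$ spans nowhere.** Up to reparametrization, the flows of the generators are

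$$(\theta+tr,\ r),\qquad(\theta,\ r+t\nabla U_j(\theta)),\qquad(\theta,\ (1+t)r)\quad(t>-1\text{ in the last}).$$

Fix $x\in\mathbb R^{2d}$. For a word $\omega$ of $n$ generators, applying the corresponding maps to $x$ defines a polynomial map $\Psi_\omega:\mathbb R^n\to\mathbb R^{2d}$.

By (6), the partial derivatives of $\Psi_\omega$ lie in $\mathfrak g'(\Psi_\omega)$ near $t=0$. Its Jacobian therefore has rank less than $2d$, so its components are algebraically dependent. Thus $I_\omega=\{h:h\circ\Psi_\omega=0\}$ is a nonzero prime ideal of the polynomial ring.

Concatenation of words gives $I_{\omega\omega'}\subset I_\omega\cap I_{\omega'}$. Chains of prime ideals have bounded length, so some $I_\omega$ is contained in all the others. Hence $I(x)=\bigcap_\omega I_\omega\ne0$.

The ideal $I(x)$ consists of the polynomials vanishing on the orbit of $x$ under the generated group. It is therefore constant along the flows. By Taylor expansion,

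$$I(x)=\{h:(Z_1\cdots Z_nh)(x)=0\ \text{ for all } n\ge0\text{ and all generators }Z_i\}.$$

Its part $I_m(x)$ of degree at most $m$ is thus the kernel of a matrix with finitely many columns and with entries polynomial in $x$. Choose a point at which all these countably many matrices have maximal rank, and choose $m$ with $I_m\ne0$ at that point.

For this $m$, fix a nonzero minor of maximal size and a column outside it. Where the minor does not vanish, there is a unique $h_x\in I_m(x)$ with coefficient $1$ in that column and $0$ in the other columns outside the minor. By Cramer's rule, its coefficients are rational in $x$. They depend only on $I_m(x)$, so every generator annihilates them.

These coefficients are not all constant. Otherwise $h_x(x)=0$ would make one nonzero polynomial vanish on an open set. Let $G_1/G_2$ be a nonconstant coefficient in lowest terms. From $G_2\,ZG_1=G_1\,ZG_2$, each $G_i$ divides $ZG_i$, with the same quotient. By $(*)$, both are annihilated by $A$ and the $B_{U_j}$, and both are homogeneous in $r$ of the same degree.

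Finally, choose $s$ strictly between two values of $G_1/G_2$ on a ball where $G_2\ne0$. Then $G=G_1-sG_2$ takes both signs. ∎

#### A.5. Proof of Theorem 5

**Suppose (c) fails.** Let $G$ be a homogeneous integral of degree $m$ in $r$ that takes both signs. Under NHL, $dG=-m\xi G\,dt$. Under SVR, Itô's formula gives $dG=G\,(a_t\,dt+b_t\,dw_t)$, where $a_t$ and $b_t$ are continuous functions of $|r_t|>0$. In both cases the sign of $G$ is preserved.

If $q_0=p(\,\cdot\mid G>0)$, then $q_t(G>0)=1$ for all $t$. So $q_t$ does not tend to $p$, and $\mathrm{KL}_p(q_t)\ge-\log p(G>0)>0$.

**Suppose (c) holds.** Let $U_j$ be the homogeneous Taylor components of $U$ at the point $o$ of Lemma 3, and apply Lemma 4 to them. If $B_{U_j}G=0$ for all $j$, then $B_UG=0$ for $\theta$ near $o$, and hence everywhere by analyticity. So (c) excludes the second alternative, and $\mathfrak g'$ spans outside a thin set $S'$.

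The vector fields that are locally $C^\infty$-combinations of elements of $\mathfrak g$ are closed under brackets. By (2), they include $B_f$ for every $f\in\mathcal A$. Each $U_j$ is basic by Lemma 3, so over $\Omega$ they also include $B_{U_j}$. Therefore $\mathfrak g'(x)\subset\mathfrak g(x)$ on $\Omega\times\mathbb R^d$.

Both algebras contain $A$, so by (6) this inclusion is preserved by free flight. It thus holds outside

$$S''=\{(\theta,r):\theta\notin\Omega,\ \theta+r\notin\Omega\}.$$

In the coordinates $(\theta,\theta+r)$, this closed set lies in a product of two proper analytic sets, so it is thin. Hence $\mathfrak g$ spans outside the thin set $S'\cup S''$, and Lemma 2 applies. ∎

#### A.6. Proof of Theorem 6

First, *if $k=d$, then every homogeneous integral is constant.* Indeed, $AG=B_UG=0$ and (2) give $B_fG=0$ for all $f\in\mathcal A$. So $\nabla_rG=0$, and then $AG=0$ gives $\nabla_\theta G=0$. This argument does not use integrability of $e^{-U}$.

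It applies to a potential $\frac12\theta^\top S\theta$ where $S$ has distinct nonzero eigenvalues. Its gradient algebra contains $\theta^\top S^j\theta$ for all $j\ge1$, and $S\theta,\dots,S^d\theta$ are independent for generic $\theta$.

**(a)** Take the point $o$ of Lemma 3 as the origin. For $j=1,2$, define the form

$$M_j[f](\theta)=\int_{\mathbb S^{d-1}}(\theta\cdot y)^jf(y)\,dy .$$

Let $f$ be a homogeneous basic polynomial, and let $\zeta\sim\mathcal N(0,I)$. By Lemma 3, the polynomial

$$e^{\Delta/2}f(\theta)=\mathbb E f(\theta+\zeta)=\mathbb E\big[f(\zeta)e^{\theta\cdot\zeta-|\theta|^2/2}\big]$$

is basic. So are its linear part $\mathbb E[f(\zeta)\,\theta\cdot\zeta]$ and its quadratic part $\frac12\mathbb E[f(\zeta)((\theta\cdot\zeta)^2-|\theta|^2)]$. Since $|\theta|^2$ is basic, polar coordinates show that $M_1[f]$ and $M_2[f]$ are basic.

The function $e^{-U}$ is basic, and so are its Taylor components. Hence the analytic curve $s\mapsto M_j[e^{-U(s\,\cdot)}]$ has all its Taylor coefficients at $0$ in the finite-dimensional space of basic forms of degree $j$. It stays in that space for all $s$.

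Integrate against $s^{d-1+j}\,ds$ over $(0,\infty)$. This shows that $\theta\mapsto\int(\theta\cdot y)^je^{-U(y)}\,dy$ is basic for $j=1,2$. Therefore $\theta^\top C\theta$ is basic, where $C$ is the covariance. By closure under $\Gamma$, so is every $\theta^\top C^j\theta$. Their gradients span $\mathbb R^d$ at a generic point, so $k=d$. Theorem 5 now gives convergence.

**(b)** Take the critical point as the origin, and let $S$ be the Hessian there. Let $G\ne0$ be a homogeneous integral, and let $G_0$ be its part of lowest degree in $\theta$. The lowest-order terms of $AG=0$ and $B_UG=0$ give $AG_0=0$ and $S\theta\cdot\nabla_rG_0=0$.

By the quadratic case, $G_0$ is a nonzero constant. So $G$ has degree zero in $r$, and $AG=0$ makes it constant. Theorem 5 applies again. ∎

#### A.7. Proof of Theorem 7

A *Clifford system* is a family of symmetric matrices $P_1,\dots,P_n$ with $P_iP_j+P_jP_i=2\delta_{ij}I$. For $n=8l$ there is such a system on $\mathbb R^{16^l}$, and every such system generates the full matrix algebra (Lawson & Michelsohn, 1989, Ch. I, §§4–5). Given a Clifford system that generates the full matrix algebra, put

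$$W(\theta)=|\theta|^2+\sum_{i=1}^n\big(\theta^\top(2I+P_i)\theta\big)^{i+1}.$$

Each $2I+P_i$ is positive definite, so $W$ is strongly convex.

An isometry that preserves $W$ fixes its minimizer $0$, so it is linear. The summands have distinct degrees, so it preserves each of them. It therefore commutes with every $P_i$ and equals $\pm I$. Note also that

$$\nabla W(\theta)=S(\theta)\theta\quad\text{with}\quad S(\theta)\in\mathcal J:=\operatorname{span}\{I,P_1,\dots,P_n\}.\tag{7}$$

**(a)** Identify $\mathbb R^{16}$ with pairs of octonions. Take the map $(a,b)\mapsto(a,-b)$ and the eight maps $(a,b)\mapsto(\bar ub,ua)$, where $u$ runs over an orthonormal basis of the octonions. These form a Clifford system $P_1,\dots,P_9$, and

$$\sum_i(\theta^\top P_i\theta)^2=(|a|^2-|b|^2)^2+4|a|^2|b|^2=|\theta|^4 .$$

The vectors $P_i\theta$ are orthogonal and have length $|\theta|$. The display is thus the equality case of Bessel's inequality, which gives

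$$\sum_i(\theta^\top P_i\theta)P_i\theta=|\theta|^2\theta.\tag{8}$$

Define

$$F(\theta,r)=|\theta|^2|r|^2-\sum_{i=1}^9(\theta^\top P_ir)^2 .$$

Then $F\ge0$, and $F\not\equiv0$ because $9<16$. The vector $\nabla_rF$ is orthogonal to every $P_i\theta$, and by (8) also to $\theta$. So $B_WF=0$ by (7). Applying (8) to $r$ gives

$$AF=2\,\theta\cdot\Big(|r|^2r-\sum_i(r^\top P_ir)P_ir\Big)=0 .$$

On $\mathbb R^{32}$, let $U(\theta',\theta'')=W(\theta')+2W(\theta'')$. An isometry that preserves $U$ is linear and preserves its quadratic part, so it is block diagonal. Each block is then $\pm I$. The polynomial $F(\theta',r')-F(\theta'',r'')$ is a homogeneous integral that takes both signs, and Theorem 5 applies.

**(b)** Take $n=8l$ and $U=W$. Let $\mathcal K=\operatorname{span}\{I,P_i,P_iP_j\}$, which is spanned by products of two elements of $\mathcal J$. Put

$$\mathfrak h=\left\{\begin{pmatrix}M&S\\S'&cI-M^\top\end{pmatrix}:\ M\in\mathcal K,\ S,S'\in\mathcal J,\ c\in\mathbb R\right\}.$$

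By the Clifford relations, $\mathcal K$ is closed under transposes and commutators, and $S_1S_2S_3+S_3S_2S_1\in\mathcal J$ for $S_i\in\mathcal J$. Hence $\mathfrak h$ is a Lie algebra, with

$$\dim\mathfrak h\le\Big(1+n+\tfrac{n(n-1)}2\Big)+2(n+1)+1=\frac{n^2+5n+8}2 .$$

Let $\mathcal G$ be the corresponding connected matrix group.

In both dynamics, $dr=-\nabla U\,dt+r\,dz_t$ for a continuous scalar semimartingale $z$. Let $\lambda_t>0$ be its stochastic exponential, and put $u=r/\lambda$. By (7),

$$\dot\theta=\lambda u,\qquad\dot u=-\lambda^{-1}S(\theta)\theta .$$

Along each path this is a linear equation with continuous coefficients in $\mathfrak h$, so its fundamental solution lies in $\mathcal G$. Also $\operatorname{diag}(I,\lambda_tI)\in\mathcal G$.

Hence $(\theta_t,r_t)$ stays in the orbit $\mathcal G\cdot(\theta_0,r_0)$, an immersed submanifold of dimension at most $32l^2+20l+4$. For $l\ge2$ this is less than $16^l$. ∎

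#### A.8. Proof of Corollary 9

If the $a_i$ span a space of dimension at most $d-2$, then rotations of its orthogonal complement preserve $U$. So convergence fails.

Otherwise, let $G$ be a homogeneous integral. The equation $B_UG=0$ reads

$$\Big(\lambda\theta+\sum_i(\tfrac12-y_i)a_i\Big)\cdot\nabla_rG+\sum_a\frac{n_a}2\,(a\cdot\nabla_rG)\tanh\frac{a\cdot\theta}2=0 .$$

Here $a$ runs over the distinct nonzero covariates up to sign, and $n_a\ge1$ is the multiplicity. The identity extends meromorphically to complex $\theta$.

Suppose some polynomial $a\cdot\nabla_rG$ is nonzero, and choose such an $a$ of maximal length. Its hyperbolic tangent has a pole along the hyperplane $a\cdot\theta=\sqrt{-1}\,\pi\ell$ for every odd prime $\ell$.

At a generic point of this hyperplane, another nonzero term can be singular only if its covariate is $\kappa a$ with $0<|\kappa|<1$ and $\kappa\ell\in\mathbb Z$. For each $\kappa$ this happens for at most one prime. So $a\cdot\nabla_rG$ vanishes on infinitely many hyperplanes, which is a contradiction.

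Thus $a_i\cdot\nabla_rG=0$ for all $i$, and the identity reduces to $\theta\cdot\nabla_rG=0$. A generic $\theta$ and the $a_i$ together span $\mathbb R^d$, so $\nabla_rG=0$. Then $AG=0$ makes $G$ constant, and Theorem 5 gives convergence. ∎
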